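# The Worst-Case Rate of Reconstruction from Approximate Distance Queries in Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point is hidden in a convex body $X\subset\mathbb R^n$, and a reconstructor tries to locate it by asking for its distance to points of $X$. The answers carry adversarial multiplicative and additive noise. Moran and Nesterova determined the limit of the optimal error as the number $T$ of queries grows. For the excess over this limit, their work gives an upper bound of $O(T^{-1/n})$ and, for small additive noise, lower bounds that are exponentially or doubly exponentially small. We show that in every dimension $n\ge3$ the worst-case rate is exactly $T^{-2/(n-2)}$. Our first result is a lower bound of this order on flat ellipsoids, over an interval of noise levels, with or without multiplicative noise. Our second result is a matching upper bound for every convex body and every noise level. We also show that convergence can be arbitrarily slow on compact ellipsoids in Hilbert space.

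## 1 Introduction

The *reconstruction game* of Moran and Nesterova [MN25] is played in a metric space $(X,\mathrm{dist})$ with noise parameters $\epsilon,\delta\ge0$. A reconstructor looks for a secret point $x^\star\in X$. In round $t$ she names a point $q_t\in X$, and a responder reports a number $\hat d_t$ such that
$$\hat d_t\le(1+\epsilon)\,\mathrm{dist}(q_t,x^\star)+\delta\qquad\text{and}\qquad \mathrm{dist}(q_t,x^\star)\le(1+\epsilon)\hat d_t+\delta. \tag{1}$$
After $T$ rounds she guesses the secret. The game models both localization from imprecise range measurements and the release of noisy information about private data.

The best error achievable as $T\to\infty$ is known for every totally bounded space [MN25]. Much less is known about how fast this limit is approached, even for convex Euclidean sets. The existing results suggest very fast convergence. The lower bounds of [MN25] decay exponentially when $\epsilon>0$ and doubly exponentially when $\epsilon=0$. For linear queries in $\mathbb R^n$, Filmus, Moran and Nesterova [FMN26] proved that the doubly exponential rate is the true one, and they asked whether their upper-bound methods carry over to distance queries.

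We show that convexity does not guarantee fast convergence, and we determine what it does guarantee.

**A polynomial lower bound (Theorem 1).** On suitable ellipsoids in $\mathbb R^n$, the responder can keep the error above its limit by order $T^{-2/(n-2)}$. This happens already in dimension three and under purely additive noise.

**A matching upper bound (Theorem 2).** On every convex body in $\mathbb R^n$, an adaptive reconstructor comes within $O(T^{-2/(n-2)})$ of the limit. No smoothness is assumed, and no logarithmic factor is lost.

### 1.1 Problem Setup and Main Results

We use the model of [MN25], with deterministic adaptive reconstructors. The *feasible region* $\Phi$ is the set of points $x^\star\in X$ that satisfy (1) for all answers given so far. The responder need not fix a secret in advance, but must keep $\Phi$ nonempty. The error of a final guess $\hat x\in X$ is $\sup_{x\in\Phi}\mathrm{dist}(\hat x,x)$. Let $\mathrm{OPT}_X(T,\epsilon,\delta)$ be the minimax error with $T$ queries, and let $\mathrm{OPT}_X(\epsilon,\delta)$ be its limit as $T\to\infty$.

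The *Chebyshev radius* of $S\subseteq X$ and the *diameter-radius profile* of $X$ are
$$r(S)=\inf_{z\in X}\sup_{x\in S}\mathrm{dist}(z,x),\qquad \mathtt e_X(\alpha)=\sup\{r(S):S\subseteq X,\ \operatorname{diam}S\le\alpha\}.$$
Throughout, $D=(2+\epsilon)\delta$. By [MN25, Theorem 2], every totally bounded $X$ satisfies
$$\mathrm{OPT}_X(\epsilon,\delta)=\mathtt e_X(D). \tag{2}$$
We study the *excess error*
$$\mathrm{Exc}_X(T)=\mathrm{OPT}_X(T,\epsilon,\delta)-\mathtt e_X(D).$$

A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior, equipped with the Euclidean metric. On a convex body, the strategy of [MN25] queries a net and reduces the diameter of $\Phi$ to $D+O(T^{-1/n})$. Convexity makes $\mathtt e_X(\alpha)/\alpha$ non-increasing, so this gives $\mathrm{Exc}_X(T)=O(T^{-1/n})$.

### 1.2 Slow Convergence on Ellipsoids

Let $E\subset\mathbb R^2$ be the solid ellipse with semi-axes $a_1>a_2>0$. Call $D$ *admissible* if
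$$\sqrt{a_1^2+a_2^2}<D<2a_1$$
and $E$ contains no equilateral triangle of side $D$. For instance, every $D\in(\sqrt3\,a_1,2a_1)$ is admissible.

> **Polynomial Lower Bound**
>
> **Theorem 1.** Let $a_1>a_2>0$, and let $I$ be a compact interval of admissible values. There is $w>0$ with the following property. Let $n\ge3$, and let $X\subset\mathbb R^n$ be a solid ellipsoid with semi-axes $a_1,a_2$ and $a_3,\dots,a_n\in(0,w]$. For all $\epsilon\ge0$ and $\delta>0$ with $(2+\epsilon)\delta\in I$, there is $c>0$ such that
> $$\mathrm{Exc}_X(T)\ge c\,T^{-2/(n-2)}\qquad\text{for all }T\ge1.$$

The ellipsoid and the noise are fixed while $T$ grows. By scaling, such ellipsoids exist for every prescribed $\epsilon\ge0$ and $\delta>0$.

### 1.3 The Worst-Case Rate

No convex body converges more slowly than these ellipsoids.

> **Matching Upper Bound**
>
> **Theorem 2.** Let $n\ge3$, let $X\subset\mathbb R^n$ be a convex body, and let $\epsilon\ge0$ and $\delta>0$. There is $C=C(X,\epsilon,\delta)$ such that
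> $$\mathrm{Exc}_X(T)\le C\,T^{-2/(n-2)}\qquad\text{for all }T\ge1.$$

In particular, the ellipsoids of Theorem 1 have $\mathrm{Exc}_X(T)=\Theta(T^{-2/(n-2)})$.

*Remark.* The lower bounds of [MN25] assume that $\delta$ is so small that a regular $n$-simplex of side $D$ fits in the interior of $X$. Theorem 2 covers that regime, but Theorem 1 lies outside it, and we do not determine the rate there.

**Organization.** Section 2 gives further examples, Section 3 explains the ideas of the proofs, and Section 4 discusses earlier work. Sections 5–8 contain the proofs. Appendix A supplies one geometric estimate and the details of one example.

## 2 Examples

### 2.1 Noise Level and Dimension

In Theorem 1 the noise is comparable to the diameter of $X$. Polynomial rates also occur when it is an arbitrarily small fraction of the diameter.

**Example 3 (Long cylinders).** Let $n\ge4$ and $X=[-L,L]\times\rho B^{n-1}$, where $B^{n-1}$ is the unit ball. If $\epsilon>0$ and $20\rho\le D\le L$, then $\mathrm{Exc}_X(T)\ge cT^{-2/(n-3)}$. The proof is in Appendix A.2.

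Without a bound on the dimension, compactness and convexity imply no rate at all.

**Example 4 (Ellipsoids in Hilbert space).** Take $a_1,a_2,w$ and the noise as in Theorem 1. Let $w\ge a_3\ge a_4\ge\cdots$ be positive numbers tending to zero, and let
$$X=\Big\{x\in\ell_2:\sum_k x_k^2/a_k^2\le1\Big\}.$$
Then $X$ is compact and convex, and $\mathrm{Exc}_X(T)\ge c\,a_{T+3}^2$. This can tend to zero as slowly as we please. The proof is at the end of Section 6.

### 2.2 Pseudo-Finiteness

At the opposite extreme, $X$ is *$(\epsilon,\delta)$-pseudo-finite* if $\mathrm{Exc}_X(T)=0$ for some $T$. Open Question 11 of [MN25] asks whether a totally bounded space with this property for all $\epsilon,\delta\ge0$ must be finite. The answer is no.

**Example 5 (A convergent sequence).** Let $X=\{0\}\cup\{2^{-k}:k\ge0\}$, with $\mathrm{dist}(x,y)=\max(x,y)$ for $x\ne y$. This space is infinite and compact.

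If $\delta>0$, query the finitely many points larger than $D$. By (1), a queried point that stays feasible is within $D$ of every feasible point. Hence $\operatorname{diam}\Phi\le D$, and the error is at most $\mathtt e_X(D)$.

If $\delta=0$, query $0$. At most $1+2\log_2(1+\epsilon)$ candidates remain. Query each of them: the answer is zero exactly at the secret.

## 3 Technical Overview

### 3.1 Proof of Theorem 1

In a flat ellipsoid, the extremal set for $\mathtt e_X(D)$ is a triangle with its vertices on the rim. The responder enlarges this triangle by $h$, and replaces each vertex by an $(n-2)$-dimensional disc of radius about $\sqrt h$, perpendicular to the triangle. By Pythagoras' theorem, the discs increase the diameter by only $O(h)$.

Each query can then be answered so that the discs lose only a ball of radius $O(h)$. While every disc retains a point, the excess error is of order at least $h$. Erasing a disc takes about $h^{-(n-2)/2}$ queries.

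The main work is to show that the triangle is *exactly* extremal. Any constant gain from the other dimensions would raise the limit above the error that this responder forces.

### 3.2 Proof of Theorem 2

The reconstructor halves the excess error repeatedly. The obstacles are *conflicts*: pairs of feasible points that lie near the current enclosing sphere and are more than $D$ apart. A query near either point removes the conflict, but there may be too many conflicts to remove them all.

**Dense conflicts are cheap.** Suppose two $s$-separated sets lie near the sphere and all distances between them are $D+O(s)$. We show that the product of their sizes is $O(s^{-(n-2)})$. Thus one of them has $O(s^{-(n-2)/2})$ points, and the reconstructor can query that side. This is the source of the exponent.

**Sparse conflicts are harmless.** To test a proposed center, the reconstructor removes only the dense conflicts. Either the center is certified, or she finds a *cloud*: a set of points far from the center, only a small fraction of which conflict with any given feasible point. Small random samples from clouds are likely to be conflict-free. By Helly's theorem, some center therefore serves most of every cloud.

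Each cloud gives a cutting plane in the search for that center. A volume argument shows that a constant number of cuts suffices at each scale.

## 4 Related Work

**The Responder's Perspective.** Limits on answering queries without revealing the data go back to Dinur and Nissim [DN03]. Our responder uses the answer rule from the proof of [MN25, Theorem 2], modified near the protected set. The rate bounds in [MN25, FMN26] protect shrinking balls around the vertices of a regular simplex. We instead protect fixed discs and let the queries puncture them. Lower bounds exponential in the dimension appear in [FWY19, FMN26]. Example 3 places points in orthogonal subspaces, as in Lenz's construction for repeated distances [Erd60].

**The Reconstructor's Perspective.** The closest upper bound is that of [FMN26] for linear queries in $\mathbb R^n$. It rests on a robust Jung theorem, which confines all witnesses of a large radius to within $O(h)$ of one regular simplex when the diameter is $D+h$. Our discs show that such confinement fails relative to a convex body. That paper also proves a rate of $\Theta(T^{-2/(n-1)})$ for a different task, predicting the answers to all linear queries.

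Our proof borrows several standard methods: $\varepsilon$-nets [HW87], shallow cutting planes [GLS88], counting common neighborhoods as in dependent random choice [FS11], and the eigenvalue method for bounding complete bipartite subgraphs.

## 5 General notation and basic facts

Balls $B(x,\rho)$ are closed. A set is *$s$-separated* if its points are more than $s$ apart. An *$s$-net* of a set is a maximal $s$-separated subset of it.

Put $\Lambda=(1+\epsilon)^2$. If the answer to a query $q$ is written as $(1+\epsilon)\tau+\delta$, then the points consistent with it form the annulus
$$\tau\le|x-q|\le\Lambda\tau+D. \tag{3}$$

For a probability vector $p$ on points $x_i$ with mean $\bar x$, write
$$\mathrm{Var}_p(x)=\sum_ip_i|x_i-\bar x|^2=\sum_{i<j}p_ip_j|x_i-x_j|^2.$$
We use the following classical facts.

- The squared radius of the smallest ball containing a finite set is $\max_p\mathrm{Var}_p(x)$. A maximizing $p$ is supported on the boundary of this ball, and its mean is the center.
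- Projection onto a closed convex set $X$ does not increase distances to points of $X$. So for such $X$, the center in the definition of $r(S)$ may range over the ambient space. When $X$ is compact, finite sets suffice in the definition of $\mathtt e_X$.
- A set of diameter at most $D$ has radius at most $D/\sqrt2$ (Jung). An acute triangle with longest side $D$ has radius greater than $D/2$.
- Every convex body in $\mathbb R^n$ has an affine image between $B(0,1)$ and $B(0,n)$ (John).

We also use the theorems of Helly and Carathéodory. See [Gru07] for the named theorems.

## 6 Proof of Theorem 1

We begin with the responder's strategy.

**Lemma 6.** Let $A=A_1\cup\dots\cup A_k\subseteq X$ and $H>0$. Suppose that:

1. $|q-y|\le D+\Lambda\max(|q-x|,H)$ for all $x,y\in A$ and $q\in X$;
2. no $A_i$ can be covered by $T$ balls of radius $H$;
3. $r(\{x_1,\dots,x_k\})\ge R_1$ whenever $x_i\in A_i$ for all $i$.

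Then $\mathrm{OPT}_X(T,\epsilon,\delta)\ge R_1$.

*Proof.* Answer a query $q$ using $\tau=\max(\mathrm{dist}(q,A),H)$. By condition 1, every $y\in A$ satisfies the upper bound in (3). It satisfies the lower bound unless $|q-y|<H$. By condition 2, each $A_i$ contains a feasible point after $T$ rounds. Condition 3 finishes the proof. ∎

### 6.1 The extremal triangle

Write points as $(u,z)$ with $u\in\mathbb R^2$. Put
$$J=\mathrm{diag}(a_1^{-2},a_2^{-2}),\qquad \varphi(u)=1-\langle u,Ju\rangle,\qquad \|z\|^2=\sum_{k\ge3}z_k^2/a_k^2.$$
Then $E=\{\varphi\ge0\}$ and $X=\{\|z\|^2\le\varphi(u)\}$. We identify $u$ with $(u,0)$.

**Lemma 7.** There is $w\in(0,a_2]$ such that for each $D\in I$ there are non-collinear points $u_1,u_2,u_3\in\partial E$ at mutual distances at most $D$, and a probability vector $p$ with positive entries, satisfying
$$\mathrm{Var}_p(u)=\mathtt e_X(D)^2$$
whenever $a_k\le w$ for all $k\ge3$.

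*Proof.* **Step I: reduction to three points.** For $t>0$, consider the problem of maximizing
$$G_t(p,u)=\mathrm{Var}_p(u)+t\sum_ip_i\varphi(u_i)$$
over probability vectors $(p_1,p_2,p_3)$ and points $u_1,u_2,u_3\in E$ with $|u_i-u_j|\le D$.

Points of $X$ satisfy $|z|^2\le w^2\varphi(u)$. So for any finite subset $\{(u_i,z_i)\}$ of $X$, the variance under $p$ is at most $\mathrm{Var}_p(u)+w^2\sum_i p_i\varphi(u_i)$. This expression is affine on the polytope of probability vectors with a given mean $\bar u$. The vertices of that polytope have at most three nonzero entries. Therefore
$$\mathtt e_X(D)^2\le\max G_{w^2}.$$

It suffices to show that, for all small $t$ and all $D\in I$, every maximizer of $G_t$ has positive weights and non-collinear points on $\partial E$. Such a maximizer satisfies $G_t=\mathrm{Var}_p(u)\le\mathtt e_X(D)^2$, which gives equality for $t=w^2$.

**Step II: a limiting configuration.** Suppose the claim fails along sequences $t_k\to0$ and $D_k\to D\in I$, with maximizers $(p^k,u^k)\to(p,u)$.

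Since $D<2a_1$, the ellipse contains an acute triangle with longest side $D$. Its copy scaled by $\min(1,D_k/D)$ competes in the $k$th problem, so $\mathrm{Var}_p(u)>D^2/4$. Hence all $p_i$ are positive and the $u_i$ are non-collinear, and the same holds for large $k$. After passing to a subsequence and relabeling, the claim must fail because $u_1^k$ is interior to $E$.

Apply the Fritz John multiplier rule in the variables $u_i$, normalize the multipliers to have sum one, and pass to a limit. We obtain nonnegative numbers $\lambda_0$, $\lambda_{ij}=\lambda_{ji}$ and $\kappa_i$, not all zero, with
$$\lambda_0p_i(u_i-\bar u)=\sum_{j\ne i}\lambda_{ij}(u_i-u_j)+\kappa_iJu_i\qquad(i=1,2,3). \tag{4}$$
Here $\kappa_1=0$. Moreover, $\lambda_{ij}>0$ implies $|u_i-u_j|=D$, and $\kappa_i>0$ implies $u_i\in\partial E$.

**Step III: the contradiction.** Taking the inner product of (4) with $u_i$ and summing gives
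$$\lambda_0\mathrm{Var}_p(u)=D^2\sum_{i<j}\lambda_{ij}+\sum_i\kappa_i,$$
so $\lambda_0>0$. We have $u_i-\bar u=\sum_jp_j(u_i-u_j)$, and the two edge vectors at $u_i$ are linearly independent. Thus $\kappa_i=0$ forces $\lambda_{ij}=\lambda_0p_ip_j>0$, so that both edges at $u_i$ have length $D$.

Since $E$ contains no equilateral triangle of side $D$, the multipliers $\kappa_2,\kappa_3$ do not both vanish. Summing (4) gives $\kappa_2u_2+\kappa_3u_3=0$. If only one of them were positive, the corresponding point would be the origin and would also lie on $\partial E$. So both are positive, both points lie on $\partial E$, and hence $u_3=-u_2$.

Taking the planar cross product of (4) with $u_i$ and summing now gives $u_2\times Ju_2=0$. Hence $u_2,u_3$ are the endpoints of an axis. It is the minor axis, because $2a_1>D$. Both edges at $u_1$ have length $D$, so
$$u_1=\Big(\pm\sqrt{D^2-a_2^2},\,0\Big).$$
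By admissibility this point is outside $E$, a contradiction. ∎

### 6.2 Replacing the vertices by discs

Fix $D$ and the triangle of Lemma 7, and put $R=\mathtt e_X(D)$. Constants in this subsection depend only on $a_1,a_2,w,D$. The parameter $h>0$ is smaller than such a constant.

**Enlarging the triangle.** The positive vector $p$ maximizes the variance, so $|u_i-\bar u|=R$ for all $i$. The function
$$\vartheta\mapsto|(a_1\cos\vartheta,a_2\sin\vartheta)-\bar u|^2-R^2$$
is a trigonometric polynomial of degree exactly two. It has at most four zeros counted with multiplicity, so one of the vertices, say $u_1$, is a simple zero.

The gradient of $\mathrm{Var}_p(u)$ in $u_1$ is $2p_1(u_1-\bar u)$. Sliding $u_1$ along $\partial E$ in the appropriate direction therefore increases the variance to first order. We obtain $v_1,v_2,v_3\in\partial E$ with
$$|v_i-u_i|\le h,\qquad r(\{v_1,v_2,v_3\})\ge R+2c_0h,$$
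for a constant $c_0>0$.

**The discs.** Let $F=\{z:\|z\|\le1\}$ and $b=c_0/a_1$. Define
$$A_i=\Big\{\Big(\sqrt{1-bh\|z\|^2}\;v_i,\ \sqrt{bh}\;z\Big):z\in F\Big\}\subset X.$$
The planar part of each point of $A_i$ is within $c_0h$ of $v_i$. Orthogonal projection does not increase the radius, so condition 3 of Lemma 6 holds with $R_1=R+c_0h$. Also, for $x,y\in A=A_1\cup A_2\cup A_3$,
$$|x-y|^2\le(D+2h+2c_0h)^2+4w^2bh,$$
and hence $|x-y|\le D+Ch$.

**Condition 1.** Let $x\in A_i$, $y\in A_j$ and $q\in X$. Put $d=|x-y|$ and $t=|q-x|$. If $d\le D$, the triangle inequality suffices. So assume $d>D$, which forces $i\ne j$.

Let $N$ be the outer unit normal of $E$ at $u_i$. Strict convexity gives $g:=\langle u_i-u_j,N\rangle>0$. The planar part of $q$ lies in $E$, so
$$\langle q-x,N\rangle\le Ch,\qquad \langle x-y,N\rangle\ge g-Ch.$$
Suppose $t\ge C_1h$, where $C_1$ is a large constant. The unit vectors $\xi=(q-x)/t$ and $\xi'=(x-y)/d$ then satisfy $|\xi-\xi'|\ge g/(4D)$. Since $t\le2a_1$ and
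$$|q-y|^2=(t+d)^2-td\,|\xi-\xi'|^2,$$
we get $|q-y|\le t+d-c_1t$, with $c_1>0$ independent of $C_1$. For large $C_1$ this is at most $D+t$.

If instead $t<C_1h$, then $|q-y|\le D+(C+C_1)h$. So condition 1 holds with $H=(C+C_1)h$, even when $\Lambda=1$.

**Condition 2.** Let $\mathrm{ent}_T(F)$ be the infimum of the radii for which $T$ Euclidean balls cover $F$. If $T$ balls of radius $H$ cover $A_i$, then projecting onto the $z$-coordinates gives
$$\mathrm{ent}_T(F)\le H/\sqrt{bh}=C_2\sqrt h.$$
Thus condition 2 holds for $h=c_2\,\mathrm{ent}_T(F)^2$ with a small constant $c_2$. This $h$ is small enough, because $\mathrm{ent}_T(F)\le w$. Lemma 6 gives
$$\mathrm{Exc}_X(T)\ge c\;\mathrm{ent}_T(F)^2. \tag{5}$$
Comparing volumes in $\mathbb R^{n-2}$ yields $\mathrm{ent}_T(F)\ge T^{-1/(n-2)}\min_{k\ge3}a_k$. This proves Theorem 1. ∎

The proof of (5) did not use finite dimensionality. In Example 4, $F$ contains $T+1$ orthogonal vectors of length $a_{T+3}$. Hence $\mathrm{ent}_T(F)\ge a_{T+3}/\sqrt2$, which proves the bound stated there.

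## 7 Conflicts and clouds

We now prepare the upper bound. Scale so that $D=1$, and put
$$R=\mathtt e_X(1),\qquad \nu=(n-2)/2.$$
If $\operatorname{diam}X\le1$, the excess error is zero. Otherwise the interior of $X$ contains a unit segment, and hence an acute triangle with longest side $1$. We may therefore assume
$$1/2<R\le1/\sqrt2.$$
In Sections 7 and 8, constants depend only on $n,R,\epsilon$ unless stated otherwise.

Throughout this section, fix $0<\eta\le1/64$ and $o\in X$, and suppose that
$$\Phi\subseteq Z:=X\cap B(o,R+2\eta).$$
Note that $R+2\eta<3/4$. The *depth* of $x\in Z$ is $\mathrm{dep}(x)=R+2\eta-|x-o|$. For $\sigma\in[\eta,1]$, two points $x,y\in Z$ are in *$\sigma$-conflict* if
$$|x-y|>1+\tfrac1{36}\max\{\sigma,\mathrm{dep}(x),\mathrm{dep}(y)\}.$$

### 7.1 Finding a common center

**Lemma 8.** Let $x_1,\dots,x_k\in Z$ and $\sigma_1,\dots,\sigma_k\in[\eta,1]$. Suppose no pair $x_i,x_j$ is in $\max(\sigma_i,\sigma_j)$-conflict. Then some $z\in Z$ satisfies $|x_i-z|\le R+\sigma_i/4$ for all $i$.

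*Proof.* Put $t_i=\max\{\sigma_i,\mathrm{dep}(x_i)\}/9$ and $x_i'=(1-t_i)x_i+t_io\in Z$. If $t_i\ge t_j$, then
$$x_i'-x_j'=(1-t_i)(x_i-x_j)+(t_i-t_j)(o-x_j),$$
so
$$|x_i'-x_j'|\le(1-t_i)(1+t_i/4)+\tfrac34t_i\le1.$$
By the definition of $R$, some $z'\in\mathrm{conv}\{x_i'\}\subseteq Z$ is within $R$ of every $x_i'$. Hence
$$|x_i-z'|\le R+\tfrac34t_i\le R+\tfrac1{12}\big(\sigma_i+\mathrm{dep}(x_i)\big).$$
Take $z=\frac{11}{12}z'+\frac1{12}o$. Then
$$|x_i-z|\le R+\tfrac1{12}\big(\sigma_i+\mathrm{dep}(x_i)\big)+\tfrac1{12}\big(2\eta-\mathrm{dep}(x_i)\big)\le R+\sigma_i/4.\qquad∎$$

Complements of balls in $\mathbb R^n$ have finite VC dimension. The $\varepsilon$-net theorem [HW87] therefore gives $\ell=\ell(n)$ with the following property. For any finite nonempty $W\subset\mathbb R^n$, with probability at least $1-\frac1{2(n+1)}$, a sample of $\ell$ independent uniform points of $W$ meets every complement of a ball that contains at least $|W|/(n+1)$ points of $W$. Fix
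$$\gamma=\frac1{2(n+1)^2\ell^2}.$$

**Definition 9.** At a given moment of the game, a finite nonempty set $W\subseteq Z$ is a *$\sigma$-cloud* if every $y\in\Phi\cup W$ is in $\sigma$-conflict with at most $\gamma|W|$ points of $W$.

Say that $z$ *serves $W$ at radius $\rho$* if fewer than $|W|/(n+1)$ points of $W$ lie outside $B(z,\rho)$. Let $M(W,\rho)$ be the convex hull of all such $z$. It is compact.

Any $n+1$ centers that serve $W$ are all within $\rho$ of a common point of $W$. By Carathéodory's theorem,
$$z\in M(W,\rho)\quad\Longrightarrow\quad W\cap B(z,\rho)\ne\emptyset. \tag{6}$$

**Lemma 10.** Let $W_1,\dots,W_k$ be found in this order, where $W_i$ is a $\sigma_i$-cloud when it is found. Suppose that for $i<j$, the points of $W_j$ were feasible when $W_i$ was found. Then
$$Z\cap\bigcap_iM(W_i,R+\sigma_i/4)\ne\emptyset.$$

*Proof.* By Helly's theorem we may assume $k\le n+1$. Draw $\ell$ independent uniform points from each cloud. With probability at least $1/2$, all the samples have the net property above.

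Consider two different draws $x\in W_i$ and $y\in W_j$ with $i\le j$. Given $y$, the probability of a $\sigma_i$-conflict is at most $\gamma$. So with probability more than $3/4$, no such conflict occurs.

Fix samples for which both events hold. Lemma 8 gives $z\in Z$ such that $B(z,R+\sigma_i/4)$ contains the sample from $W_i$, for every $i$. By the net property, $z$ serves each $W_i$ at that radius. ∎

### 7.2 Counting dense conflicts

In this subsection, $\Sigma$ is the shell
$$\Sigma=\{x:R'-Ls\le|x-o|\le R'\},\qquad R'\in[R,3/4],\quad 0<s\le1,$$
and constants may also depend on $L\ge1$. Call $x,y\in\Sigma$ *adjacent* if $\big||x-y|^2-1\big|\le Ls$.

**Lemma 11.** If $P,Q\subseteq\Sigma$ are $s$-separated and every point of $P$ is adjacent to every point of $Q$, then $|P|\,|Q|\le Cs^{-2\nu}$.

The proof is in Appendix A.1. We need a version for dense bipartite graphs.

**Lemma 12.** Let $W\subseteq\Sigma$ have at most $m$ points, with at most $k$ in any ball of radius $s$. Let $Y\subseteq\Sigma$ be $s$-separated, and suppose each $y\in Y$ is adjacent to at least $\beta m>0$ points of $W$. Then
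$$|Y|\le C\beta^{-(n+3)}\,\frac km\,s^{-2\nu}.$$

*Proof.* Put $d=n+2$ and $v(x)=(x,|x|^2,1)\in\mathbb R^d$. For fixed $y$, the quantity $|x-y|^2-1$ is linear in $v(x)$. For a tuple $\mathbf x=(x_1,\dots,x_d)\in W^d$, define
$$P(\mathbf x)=\Big\{x\in W:v(x)=\sum_i\theta_iv(x_i)\text{ for some }\theta_i\in[-1,1]\Big\}.$$
Let $Q(\mathbf x)$ be the set of points of $Y$ adjacent to every $x_i$.

Each pair in $P(\mathbf x)\times Q(\mathbf x)$ satisfies $\big||x-y|^2-1\big|\le dLs$. An $s$-net of $P(\mathbf x)$ has at least $|P(\mathbf x)|/k$ points. Lemma 11, with $dL$ in place of $L$, therefore gives
$$\sum_{\mathbf x}|P(\mathbf x)|\,|Q(\mathbf x)|\le C\,m^dk\,s^{-2\nu}.$$

Conversely, any $d+1$ vectors in $\mathbb R^d$ are linearly dependent. Dividing by a coefficient of largest absolute value expresses one of them through the others with coefficients in $[-1,1]$. So each $(d+1)$-tuple of neighbors of $y$ yields a pair $(\mathbf x,x)$ with $y\in Q(\mathbf x)$ and $x\in P(\mathbf x)$. Each pair arises from at most $d+1$ tuples. Thus the sum is at least $|Y|(\beta m)^{d+1}/(d+1)$, and the lemma follows. ∎

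### 7.3 Testing a center

**Lemma 13.** Given $z\in\mathbb R^n$ and $\sigma\in[\eta,1]$, the reconstructor can reach one of two outcomes with at most $C\sigma^{-\nu}$ queries:

- **Pass:** $\Phi\subseteq B(z,R+\sigma)$.
- **Fail:** she finds a $\sigma$-cloud that is disjoint from $B(z,R+\sigma)$ and consists of points that were feasible when the test began.

*Proof.* For $j\ge0$, put
$$s_j=\frac{2^j\sigma}{36},\qquad \rho_j=\frac{s_j}{2\Lambda+2},\qquad \gamma_j=\frac{\gamma}{4(j+1)^2},$$
and let $N=\sigma^{-\nu}$. A $\sigma$-conflict has *level* $j$ if $s_j<|x-y|-1\le2s_j$. Both of its points then have depth at most $72s_j$. Every $\sigma$-conflict has a level, and only the finitely many levels with $s_j<1/2$ occur. We consider only those levels.

Call a point *live* if it is within $\rho_0$ of a currently feasible point. We use the following observation.

$(*)$ *If $x,y$ are live and $x$ is within $\rho_j$ of a past query $q$, then $|x-y|\le1+s_j$.*

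Indeed, some feasible point is within $2\rho_j$ of $q$, so $\tau\le2\rho_j$ in (3). Therefore $|x-y|\le\rho_j+(1+2\Lambda\rho_j)+\rho_0\le1+s_j$.

Partition $\mathbb R^n$ into grid cubes of diameter $\rho_0$. The test runs in epochs. At the start of an epoch, choose one point of $\Phi\setminus B(z,R+\sigma)$ from each cube that meets this set. Call the resulting set $W$, and put $m=|W|$. If a point of $W$ ceases to be live, its cube contains no feasible point.

**Case $m\le N$.** Query all of $W$. If no point of $W$ remains live, the test passes. If $x\in W$ remains live, then $\{x\}$ is a $\sigma$-cloud by $(*)$ with $j=0$, and the test fails.

**Case $m>N$.** Call $x\in W$ *$j$-heavy* if $B(x,2\rho_j)$ contains more than $s_j^\nu m$ points of $W$, and *$j$-light* otherwise. Let $Y_j$ be the set of points, feasible at the start of the epoch, that have level-$j$ conflicts with at least $\gamma_jm$ of the $j$-light points. For every level $j$, query a $\rho_j$-net of the $j$-heavy points and a $\rho_j$-net of $Y_j$. Let $W'$ be the set of points of $W$ that are live afterwards.

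If $|W'|<m/2$, start a new epoch. Its value of $m$ is less than half the current one.

If $|W'|\ge m/2$, the test fails with output $W'$. To see that $W'$ is a cloud, let $y\in\Phi\cup W'$. Then $y$ is live and was feasible at the start of the epoch. If $y$ has a level-$j$ conflict with some $x\in W'$, then $(*)$ shows that $x$ is $j$-light and that $y\notin Y_j$. So the number of points of $W'$ in conflict with $y$ is at most
$$\sum_j\gamma_jm\le\gamma m/2\le\gamma|W'|.$$

**The number of queries.** Consider an epoch with $m>N$. A ball of radius $2\rho_j$ contains at most $C2^{jn}$ points of $W$. Hence a ball of radius $\rho_j$ contains at most
$$k_j=\min\{s_j^\nu m,\ C2^{jn}\}$$
of the $j$-light points. Apply Lemma 12 to the $j$-light points of depth at most $72s_j$, with $s=\rho_j$, $R'=R+2\eta$ and $L=144(\Lambda+1)$. It shows that the net of $Y_j$ has size at most
$$C(j+1)^{2n+6}\,\frac{k_j}m\,s_j^{-2\nu}. \tag{7}$$

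The balls of radius $2\rho_j$ around the net of the $j$-heavy points have bounded overlap, so that net has size at most $Cs_j^{-\nu}$. Heavy points exist only when $k_j=s_j^\nu m$, so (7) bounds this net as well.

Since $\nu\ge1/2$, $n-2\nu=2$ and $\min(a,b)\le a^{5/6}b^{1/6}$, we have
$$\frac{k_j}m\,s_j^{-2\nu}\le C\min\Big\{2^{-j/2}N,\ \frac{4^jN^2}m\Big\}\le C\,2^{-j/12}\,N\Big(\frac Nm\Big)^{1/6}.$$
Summing (7) over $j$, the epoch costs at most $CN(N/m)^{1/6}$ queries. The values $m>N$ at least halve from one epoch to the next, so these costs sum to $O(N)$. A last epoch with $m\le N$ adds at most $N$ queries. ∎

## 8 Proof of Theorem 2

### 8.1 Halving the excess error

**Proposition 14.** Suppose $\Phi\subseteq B(o,R+2\eta)$, where $o\in X$ and $\eta\le1/64$ is a power of two. With $C\eta^{-\nu}$ further queries, the reconstructor finds $o'\in X$ such that $\Phi\subseteq B(o',R+\eta)$.

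*Proof.* The reconstructor runs the tests of Lemma 13 in phases $\sigma=\frac12,\frac14,\dots,\eta$. She maintains the convex set of candidate centers
$$K=B(o,3/4)\cap\bigcap_iM(W_i,R+\sigma_i),$$
where $W_i$ ranges over the clouds found so far and $\sigma_i$ is the phase in which $W_i$ was found. Put $\beta_0=1/(n!\,(2n)^n)$. The following invariant holds at the start of phase $\sigma$:

> There is a convex set $P\subseteq K$ with $\operatorname{vol}P\ge\beta_0\operatorname{vol}K>0$ such that $\Phi\subseteq B(z,R+2\sigma)$ for every $z\in P$.

For the first phase, take $P=K=B(o,3/4)$.

**One step.** By John's theorem, choose affine coordinates in which $K$ contains the unit ball and lies in the concentric ball of radius $n$. Test the $2n$ points with coordinates $\pm e_i/2$ at tolerance $\sigma$, stopping at the first failure. The tests themselves use the original metric.

If all of them pass, the phase ends, and their convex hull becomes the next $P$. Its volume in these coordinates is $1/n!$, and by convexity $\Phi\subseteq B(z,R+\sigma)$ for all $z$ in it. This is the invariant for the next phase.

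If the test at $z$ fails with cloud $W$, then $z\notin M(W,R+\sigma)$ by (6). The updated $K$ therefore lies in a half-space with $z$ on its boundary. In the chosen coordinates, $K$ loses at least half of the ball of radius $1/2$ around $z$. So its volume is multiplied by at most $1-\frac12(2n)^{-n}$. The reconstructor then takes another step.

**The number of steps.** At any moment of the phase, Lemma 10 gives a point
$$z^*\in Z\cap\bigcap_iM(W_i,R+\sigma_i/4).$$
We claim that
$$\tfrac34z^*+\tfrac14P\subseteq K, \tag{8}$$
where $P$ is the set from the start of the phase.

The ball $B(o,3/4)$ and the sets $M(W_i,R+\sigma_i)$ from earlier phases are convex and contain both $z^*$ and $P$. So they contain the left side of (8).

Now let $W$ be a cloud from the current phase, and let $z'\in P$. By the invariant, $W\subseteq B(z',R+2\sigma)$. If $z$ serves $W$ at radius $R+\sigma/4$, then $\frac34z+\frac14z'$ serves it at radius
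$$R+\tfrac3{16}\sigma+\tfrac12\sigma\le R+\sigma.$$
Taking convex combinations over $z$ gives $\frac34z^*+\frac14z'\in M(W,R+\sigma)$. This proves (8).

By (8), the volume of $K$ never falls below $4^{-n}\beta_0$ times its value at the start of the phase. In particular, every step is well defined, and the number of steps in a phase is bounded in terms of $n$. Phase $\sigma$ therefore costs $O(\sigma^{-\nu})$ queries, and all phases together cost $O(\eta^{-\nu})$.

After the phase $\sigma=\eta$, let $o'$ be the projection onto $X$ of any point of the final set $P$. ∎

### 8.2 Completing the proof

By (2), a number of queries depending only on $X,\epsilon,\delta$ suffices to find $o\in X$ with $\Phi\subseteq B(o,R+1/32)$. Apply Proposition 14 with $\eta=2^{-6},2^{-7},\dots,2^{-k}$ in turn. The total number of queries is $O(2^{k\nu})$, and the final error is at most $R+2^{-k}$. Hence
$$\mathrm{Exc}_X(T)=O(T^{-1/\nu})=O(T^{-2/(n-2)}).\qquad∎$$

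## A Technical Results

### A.1 Nearly equal distances on a sphere

We use two classical results. Let $\omega$ be the uniform probability measure on $S^{n-1}$, let $C_k^\nu$ be the Gegenbauer polynomials, and put
$$g_k(t)=(1-t^2)^{(n-3)/2}\,C_k^\nu(t)/C_k^\nu(1).$$

First, the Funk–Hecke formula [DX13, §1.2] states that, for bounded measurable $\psi$, the operator on $L^2(\omega)$ with kernel $\psi(\langle x,y\rangle)$ multiplies spherical harmonics of degree $k$ by
$$\lambda_k=c_n\int_{-1}^1\psi(t)g_k(t)\,dt.$$

Second, for fixed $\mu>0$ we have $C_k^\mu(t)=O(k^{\mu-1})$ uniformly on compact subsets of $(-1,1)$. Also $C_k^\mu(1)=\Theta(k^{2\mu-1})$ and $(C_k^\mu)'=2\mu C_{k-1}^{\mu+1}$ [Sze75, §§4.7 and 7.33]. Consequently, on such compact sets and for each fixed $i\ge0$,
$$|g_k^{(i)}|\le C(k+1)^{i-\nu}. \tag{9}$$

*Proof of Lemma 11.* Take $o=0$. We may assume that $s$ is smaller than a constant, since otherwise $|P|$ and $|Q|$ are bounded.

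Project $P$ and $Q$ radially onto $S^{n-1}$. Let $P'$ and $Q'$ be the unions of the caps of radius $s$ around the images. The shell has thickness $O(s)$ and the sets are $s$-separated, so the caps have bounded overlap. Hence
$$\omega(P')\ge c|P|s^{n-1},\qquad \omega(Q')\ge c|Q|s^{n-1}.$$

All inner products between $P'$ and $Q'$ equal $1-1/(2R'^2)+O(s)$. They therefore lie in a half-open interval $U$ of length $h=Cs$ centered at $1-1/(2R'^2)$. Put $l=\lceil\nu\rceil$. Since $1/2<R\le R'\le3/4$, the intervals $U,U+h,\dots,U+lh$ lie in a fixed compact subinterval of $(-1,1)$. Define
$$\psi=\sum_{i=0}^l(-1)^i\binom li\mathbf 1_{U+ih}.$$
Then $\psi=1$ on $U$. Up to a constant factor, $\lambda_k$ is the integral over $U$ of the $l$th finite difference of $g_k$ with step $h$. Using (9) with $i=0$ and $i=l$,
$$|\lambda_k|\le Ch\,(k+1)^{-\nu}\min\{1,(h(k+1))^l\}\le Ch^{1+\nu}=Ch^{n/2}.$$
This bounds the norm of the operator, so
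$$\omega(P')\,\omega(Q')=\int_{P'}\int_{Q'}\psi(\langle x,y\rangle)\,d\omega(y)\,d\omega(x)\le Ch^{n/2}\sqrt{\omega(P')\,\omega(Q')}.$$
Thus $\omega(P')\omega(Q')\le Cs^n$, and $|P|\,|Q|\le Cs^{\,n-2(n-1)}=Cs^{-2\nu}$. ∎

### A.2 Examples

*Proof of Example 3.* Scale so that $D=1$. Then $\rho\le1/20$ and $L\ge1$. Put $R_0=\sqrt{1/4+\rho^2/2}$.

**Step I: $\mathtt e_X(1)\le R_0$.** Consider a finite subset of $X$ with diameter at most $1$ and radius $r>1/2$. Write its points as $(t,z)$, and translate along the axis so that its Chebyshev center is $(0,z_0)$. Take a distribution of maximal variance on it. On its support,
$$t^2=r^2-|z-z_0|^2,\qquad\text{so}\qquad 0.97\,r\le|t|\le r.$$
Split the distribution according to the sign of $t$. Denote the masses of the two parts by $p_\pm$, and their conditional means and variances by $\mathbb E_\pm$ and $\mathrm{Var}_\pm$. Since $t$ has mean zero, $p_\pm\ge1/3$.

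Put $g=\rho^2-|z|^2\in[0,\rho^2]$. Then $t^2$ differs from $g+2\langle z,z_0\rangle$ by a constant. Within either part, $|t^2-t'^2|\ge0.97|t-t'|$. Therefore
$$\mathrm{Var}_\pm(t)\le9\rho^2\big(\mathbb E_\pm g+|z_0|^2\big),\qquad \mathrm{Var}_\pm(z)=\rho^2-\mathbb E_\pm g-|\mathbb E_\pm z|^2.$$
Let $\Gamma=\sum_\pm p_\pm(\mathbb E_\pm g+|\mathbb E_\pm z|^2)$, and note that $|z_0|^2\le\sum_\pm p_\pm|\mathbb E_\pm z|^2$. Distances between the two parts are at most $1$, so the pairwise formula for the variance gives
$$\begin{aligned}
r^2&\le p_+p_-+\sum_\pm p_\pm^2\big(\mathrm{Var}_\pm(t)+\mathrm{Var}_\pm(z)\big)\\
&\le p_+p_-+(1-2p_+p_-)\rho^2-\big(\tfrac13-9\rho^2\big)\Gamma\ \le\ R_0^2.
\end{aligned}$$

**Step II: the responder.** For small $h>0$, choose $t>0$ with $4t^2+2\rho^2=1+h$. The four points $(t,\pm\rho e_1)$ and $(-t,\pm\rho e_2)$ have diameter $\sqrt{1+h}$ and radius $\sqrt{R_0^2+h/4}$. Replace each such point $(t',\rho v)$ by the disc
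$$\Big\{\big(t',\ \rho\sqrt{1-|\zeta|^2}\,v+\rho\zeta\big):\ \zeta\in\mathbb R^{n-1},\ \zeta\perp e_1,e_2,\ |\zeta|^2\le h\Big\}\subset X.$$
The projection onto the first three coordinates moves by at most $\rho h$. So any choice of one point from each disc has radius at least $R_0+h/10$. The remaining coordinates have norm at most $\rho\sqrt h$, so the union of the discs has diameter at most $1+Ch$.

Since $\Lambda>1$, the triangle inequality gives condition 1 of Lemma 6 with $H=Ch/(\Lambda-1)$. Each disc projects onto an $(n-3)$-dimensional ball of radius $\rho\sqrt h$. By comparing volumes, condition 2 holds for $h=cT^{-2/(n-3)}$ with $c$ small. Lemma 6 and Step I give $\mathrm{Exc}_X(T)\ge h/10$. ∎
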